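# Federated Model Aggregation with Unknown Correlation: The Many-Device Rate-Distortion Region and the Price of Universality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lossy distributed source coding can reduce the uplink cost of federated learning by exploiting the correlation among local updates. However, its encoders are tuned to a covariance matrix that no device observes. We ask which distortions a single code without feedback can achieve simultaneously over a set of covariance matrices, as the model dimension grows. We show that every encoder has a monotone *profile*, which assigns a precision to each level of correlation, and that a fixed integral of this profile is at most the rate. Profiles give an outer bound for all codes and an inner bound for arbitrary update vectors. The rate gap between the bounds vanishes for many-device factor models with few factors, evenly spread loadings and noise variances bounded below.

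Two closed forms follow. First, when each normalized update has conditional variance at least $1/\kappa$ given the others, one code of rate $r+\frac12(1-e^{-2r})\ln\kappa$ per device matches the optimized Gaussian Berger–Tung code of rate $r$ at every covariance matrix. This rate is optimal as the number $M$ of devices grows. Second, as $M\to\infty$, a nondecreasing error curve $E(t)/M$ for averaging norm-bounded vectors of unknown squared spread $t\le1$ is attainable at rate $R$ if and only if $\int_0^1 dt/(t+E(t))\le 2R$.

## I. Introduction

In federated learning (FL), many user devices train one model with the help of a parameter server (PS). In each round, every device sends a high-dimensional local update over a bit-constrained link, and the PS needs only a weighted sum of these updates. Conventional schemes quantize and decode the updates separately [2], [3]. Yang, Ding and Yuan [1] instead treated model aggregation as lossy distributed source coding. They derived a Berger–Tung inner bound and found large numerical gains over conventional schemes when the updates are strongly correlated. They gave no converse. Moreover, their quantizers are computed from the Gram matrix of *all* the updates, which no device has when it encodes.

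One line of research studies the limits of such systems when the correlation is known. The Gaussian CEO problem was solved in [4], [5], and outer bounds and matching conditions for more general Gaussian sources were given in [6]–[8]. In distributed mean estimation, the lattice scheme of [9] uses a known bound on the distance between the vectors.

A second line considers unknown correlation. For one encoder with side information of uncertain quality, the optimal Gaussian code is layered [10], [11]. For many encoders, the efficient quantizers of [12], [13] need no knowledge of the squared distance $t$ to the side information or to the other vectors, but their error bounds scale as $\sqrt t$ rather than $t$. For a scalar Gaussian mean, the authors of [14] showed that non-interactive adaptation to an unknown variance costs a logarithmic factor, up to unspecified constants. These results leave the following question open: what is the rate-distortion region of model aggregation when the encoders do not know the correlation?

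We answer this question in a many-device regime. The main contributions are as follows.

- **Inner and outer regions.** We associate with every encoder of rate $R$ a nonincreasing function $\pi$ satisfying
$$\frac12\int_0^1\frac{\pi(t)}{1+t\pi(t)}\,dt\le R.$$
These functions bound the distortion from below at all nonsingular correlation matrices at once. Conversely, every bounded $\pi$ defines a layered code that works for arbitrary deterministic updates.
- **The many-device region.** The two regions match up to an explicit rate gap (Theorem 1). For $K$-factor models with evenly spread loadings and noise variances at least $1/\kappa$, the gap vanishes when $K\ln(e\kappa)/M\to0$. The loadings, noise variances and aggregation weights may all be unknown to the encoders, and the rates may be unequal.
- **The price of universality.** If all conditional variances are at least $1/\kappa$, an extra rate of $\frac12(1-e^{-2r_m})\ln\kappa$ at device $m$ suffices to match the optimized bound of [1] for every $M$, covariance matrix and weight vector. For equal rates, this amount is necessary as $M\to\infty$ (Theorem 2).
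- **An integral test for mean estimation.** For every $M\ge2$, we determine the sum rate needed for a prescribed error curve, up to additive logarithmic terms (Theorem 3). As $M\to\infty$, error of order $t\ln^{1+\epsilon}(1/t)/M$ is attainable at every positive rate, whereas order $t\ln(1/t)/M$ is attainable at no finite rate.

Several ingredients come from earlier work. Layering and its rate formula for one encoder are from [10], [11], and successive Wyner–Ziv decoding across encoders is from [15]. At a fixed covariance matrix, our distortion inequality is of the type used in [6]–[8]. We link different covariance matrices through the de Bruijn identity and Stam's inequality [16], [17]. Fisher information of messages was used for order-optimal bounds in [18], and the worst-case role of Gaussian sources was shown in [19].

Our codes use shared randomness and are not computationally efficient. The exact region for a fixed finite $M$ remains open.

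Section II gives the framework, and Sections III and IV derive the inner and outer regions. Section V compares them, and Section VI derives the closed forms. Section VII gives numerical values, and Section VIII concludes.

*Notation:* Logarithms are natural, and rates are in nats per coordinate unless stated otherwise. We write $[M]=\{1,\dots,M\}$, $\mathbf 1$ for the all-one vector, and $\preceq$ for the positive semidefinite order. Inequalities between vectors are componentwise.

## II. System Model and Aggregation Performance Analysis Framework

### A. Model Aggregation with Unknown Correlation

Device $m\in[M]$ holds an update $\mathbf x_m\in\mathbb R^N$. It sends a message $W_m=f_m(\mathbf x_m,\omega)\in[B_m]$, where $\omega$ is randomness shared by all parties and independent of the updates. Given the messages, $\omega$ and a weight vector $\mathbf c\in\mathbb R^M$, the PS outputs an estimate $\hat{\mathbf y}$ of $\mathbf y=\sum_m c_m\mathbf x_m$. The distortion is $\mathbb E\|\mathbf y-\hat{\mathbf y}\|^2/N$.

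The *Gram matrix* of the updates has entries $\mathbf x_m^\top\mathbf x_k/N$. We call an $M\times M$ matrix $\Sigma$ *admissible* if it is positive semidefinite with diagonal entries at most one. It is a *correlation matrix* if these entries equal one. This normalization is natural because each device can rescale its update and report the scale, which is then absorbed into $\mathbf c$.

**Definition 1.** Let $\mathcal S$ be a set of admissible matrices and let $D:\mathcal S\times\mathbb R^M\to[0,\infty]$. The pair $(\mathbf R,D)$ is *achievable* if, for every $\epsilon>0$, there is a sequence of codes indexed by $N$ such that:

1. $(\ln B_m)/N\le R_m+\epsilon$ for all $m$ and all large $N$;
2. for every $\Sigma\in\mathcal S$, every $\mathbf c$, and every sequence of deterministic updates whose Gram matrices converge to $\Sigma$, the limit superior of the distortion is at most $D(\Sigma,\mathbf c)+\epsilon$.

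The set of achievable pairs is denoted by $\mathcal{RD}^\star(\mathcal S)$.

Neither the devices nor the PS are told $\Sigma$. No distribution is imposed on the updates, so their coordinates may have arbitrary memory.

### B. Gaussian Test Channels and Profiles

Fix an admissible $\Sigma$ and a vector of precisions $\mathbf p\in[0,\infty)^M$. Let $X\sim\mathcal N(0,\Sigma)$ and $U_m=X_m+V_m$, with independent noises $V_m\sim\mathcal N(0,1/p_m)$. We omit $U_m$ when $p_m=0$. Define

$$v(\Sigma,\mathbf c,\mathbf p)=\operatorname{Var}(\mathbf c^\top X\mid U)=\mathbf c^\top\Sigma\,(I+\operatorname{diag}(\mathbf p)\Sigma)^{-1}\mathbf c,$$

$$\nu_m(\mathbf p)=\operatorname{Var}(X_m\mid U_k,\,k\ne m),\qquad \delta_m=\operatorname{Var}(X_m\mid X_k,\,k\ne m).$$

The function $v$ is the aggregation distortion of [1], with quantization variances $1/p_m$. Both $v$ and $\nu_m$ are continuous in $(\Sigma,\mathbf p)$ and nonincreasing in $\mathbf p$. Also $\delta_m\le\nu_m(\mathbf p)\le1$, and

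$$\nu_m(\mathbf p)=\min_{\mathbf w}\Big\{\operatorname{Var}\Big(X_m-\sum_{k\ne m}w_kX_k\Big)+\sum_{k\ne m}\frac{w_k^2}{p_k}\Big\},\tag{1}$$

where indices with $p_k=0$ are left out.

**Definition 2.** A *profile* is a nonincreasing function $\pi:(0,1]\to[0,\infty)$. Its *density* and *cost* are

$$J_\pi(t)=\frac{\pi(t)}{1+t\pi(t)},\qquad C(\pi)=\frac12\int_0^1J_\pi(t)\,dt.$$

For a bounded profile we set $\pi(0)=\sup\pi$.

Informally, $\pi(t)$ is the precision that a message delivers when the other devices predict the sender's update with error $t$.

**Lemma 1.** *Profiles have the following properties.*

*(i) The cost is monotone in $\pi$, and $C(\max\{\pi,\pi'\})\le C(\pi)+C(\pi')$. For $\lambda\ge1$, $C(\pi(\cdot/\lambda))\le\lambda C(\pi)$.*

*(ii) $C(\pi)\ge\frac12\ln(1+t\pi(t))$, with equality if $\pi$ is constant on $(0,t]$ and zero afterwards.*

*(iii) If $s(p)$ is the length of $\{t:\pi(t)\ge p\}$, then $C(\pi)=\frac12\int_0^\infty\frac{s(p)}{1+ps(p)}\,dp$.*

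*(iv) An average of densities of profiles is the density of a profile.*

*Proof.* Parts (i) and (ii) follow from the monotonicity of $p\mapsto p/(1+tp)$ and a change of variable. For (iii), integrate $(1+tp)^{-2}$ over $\{(t,p):0<p\le\pi(t)\}$ in the two orders.

For (iv), a function $J\ge0$ with $tJ(t)<1$ is a density exactly when $1/J(t)-t$ is nondecreasing. Equivalently,

$$J(t)\le\frac{J(s)}{1+(t-s)J(s)}\qquad\text{for all }s<t.\tag{2}$$

The right-hand side is concave in $J(s)$, so Jensen's inequality shows that averaging preserves (2). ∎

## III. An Inner Region of $\mathcal{RD}^\star(\mathcal S)$

In our scheme, each device sends several independent noisy descriptions of its update. Each description is binned for a different quality of side information. The PS estimates the Gram matrix from short sketches. It then repeatedly decodes any description for which its current side information suffices.

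Given bounded profiles $\pi_1,\dots,\pi_M$ and an admissible $\Sigma$, call $\mathbf p$ *stable* if

$$p_m\ge\pi_m(\nu_m(\mathbf p))\qquad\text{for all }m\in[M].\tag{3}$$

The right-hand side is bounded and nondecreasing in $\mathbf p$. Hence stable vectors exist, and their componentwise infimum $\mathbf p^\star(\Sigma)$ is stable.

**Proposition 1.** *Let $\pi_1,\dots,\pi_M$ be bounded profiles. On the set of all admissible matrices, the pair*

$$R_m=C(\pi_m),\qquad D(\Sigma,\mathbf c)=v(\Sigma,\mathbf c,\mathbf p^\star(\Sigma))$$

*is achievable. The design of encoder $m$ uses only $\pi_m$.*

*Proof.* See Appendix A. ∎

We call these codes *layered codes*. To bound $\mathbf p^\star$ from below, we use a scaling argument familiar from power control [20].

**Lemma 2.** *Suppose $\delta_m>0$ and $p_m\nu_m(\mathbf p)\ge p^\circ_m\nu_m(\mathbf p^\circ)$ for all $m$. Then $\mathbf p\ge\mathbf p^\circ$.*

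*Proof.* If $p_m^\circ>0$, the hypothesis gives $p_m>0$. Suppose that $\lambda=\min\{p_m/p_m^\circ:p_m^\circ>0\}$ is less than one, and let $m$ attain the minimum.

Use the minimizer of (1) for $\mathbf p^\circ$ as a test vector for $\lambda\mathbf p^\circ$. The second term is multiplied by $1/\lambda$. The first term is unchanged and is at least $\delta_m>0$. Therefore

$$\nu_m(\mathbf p)\le\nu_m(\lambda\mathbf p^\circ)<\nu_m(\mathbf p^\circ)/\lambda.$$

Multiplying by $p_m=\lambda p_m^\circ$ contradicts the hypothesis. ∎

## IV. An Outer Region of $\mathcal{RD}^\star(\mathcal S)$

The next result shows that profiles constrain all codes. In particular, it covers lattice codes and quantizers that are coordinated through shared randomness.

**Proposition 2.** *(a) Fix $N$, $M$ and any encoders. There are profiles $\pi_m$, each determined by encoder $m$ alone, with $C(\pi_m)\le(\ln B_m)/N$ and the following property. Let $\Sigma$ be a correlation matrix and let $\mathbf t\in(0,1]^M$ satisfy $\operatorname{diag}(\mathbf t)\preceq\Sigma$. If the coordinates of the updates are i.i.d. $\mathcal N(0,\Sigma)$, then for every $\mathbf c$ the distortion is at least*

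$$v\big(\Sigma,\mathbf c,(\pi_1(t_1),\dots,\pi_M(t_M))\big),\tag{4}$$

*even if the PS knows $\Sigma$.*

*(b) If $(\mathbf R,D)\in\mathcal{RD}^\star(\mathcal S)$, there are profiles with $C(\pi_m)\le R_m$ such that $D(\Sigma,\mathbf c)$ is at least (4) for every correlation matrix $\Sigma\in\mathcal S$, every such $\mathbf t$ and every $\mathbf c$.*

*Proof.* See Appendix B. ∎

The two propositions have the same cost and the same distortion formula. They differ only in the point at which each profile is evaluated.

## V. The Rate-Distortion Region with Many Devices

The two evaluation points are close when the other devices almost determine the part of an update that is shared with them.

**Assumption 1.** There are $\gamma>0$ and $\kappa\ge1$ such that every $\Sigma\in\mathcal S$ is a correlation matrix satisfying

$$\min_m\delta_m\ge1/\kappa,\qquad\operatorname{diag}(\delta_1,\dots,\delta_M)\preceq(1+\gamma)\Sigma.$$

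**Remark 1.** Consider the correlation model of [1] with $K$ shared components and one private component per device. Then $\Sigma=LL^\top+\operatorname{diag}(\mathbf t)$ with $L\in\mathbb R^{M\times K}$. Put $\tilde L=\operatorname{diag}(\mathbf t)^{-1/2}L$, and let $h_m$ be the diagonal entries of $\tilde L(I+\tilde L^\top\tilde L)^{-1}\tilde L^\top$. These sum to at most $K$, and the Woodbury identity gives $\delta_m=t_m/(1-h_m)$.

Assumption 1 therefore holds if $t_m\ge1/\kappa$ and $h_m/(1-h_m)\le\gamma$ for all $m$. We call the loadings *evenly spread* if $\max_mh_m=O(K/M)$. In that case one can take $\gamma=O(K/M)$ whenever $K=o(M)$.

Let $\mathcal{RD}_{\rm prof}(\mathcal S)$ be the set of pairs $(\mathbf R,D)$ for which there are profiles satisfying

$$C(\pi_m)\le R_m,\qquad D(\Sigma,\mathbf c)\ge v\big(\Sigma,\mathbf c,(\pi_m(\delta_m(\Sigma)))_{m\in[M]}\big)\tag{5}$$

for all $m$, all $\Sigma\in\mathcal S$ and all $\mathbf c$.

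**Theorem 1.** *Under Assumption 1, the following statements hold.*

*(i) If $(\mathbf R,D)\in\mathcal{RD}^\star(\mathcal S)$, then $((1+\gamma)\mathbf R,D)\in\mathcal{RD}_{\rm prof}(\mathcal S)$.*

*(ii) If $(\mathbf R,D)\in\mathcal{RD}_{\rm prof}(\mathcal S)$, then for every $\epsilon>0$ layered codes achieve $D$ with rates*

$$(1+\epsilon)R_m+\frac\gamma2\Big(1+\frac1\epsilon\Big)\ln(e\kappa).$$

*Proof.* For (i), apply Proposition 2(b) with $t_m=\delta_m/(1+\gamma)$. Then replace each $\pi_m$ by $\pi_m(\cdot/(1+\gamma))$ and use Lemma 1(i).

For (ii), put $a=\gamma(1+1/\epsilon)$ and define the bounded profiles

$$\tilde\pi_m(t)=\max\Big\{\pi_m\Big(\max\Big\{\frac t{1+\epsilon},\frac1\kappa\Big\}\Big),\ \pi_{a,\kappa}(t)\Big\},\qquad \pi_{a,\kappa}(t)=\frac{a}{\max\{t,1/\kappa\}}.$$

Direct integration gives

$$C(\pi_{a,\kappa})=\frac12\ln(1+a)+\frac{a}{2(1+a)}\ln\kappa\le\frac a2\ln(e\kappa).\tag{6}$$

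By Lemma 1(i), $C(\tilde\pi_m)$ is at most the stated rate.

Fix $\Sigma\in\mathcal S$ and set $p_k^\circ=\gamma/(\epsilon\delta_k)$. Let $w_k$, $k\ne m$, be the regression coefficients of $X_m$ on the other $X_k$. Apply the matrix inequality in Assumption 1 to the vector with entry $1$ at $m$ and entries $-w_k$ elsewhere. This gives $\sum_{k\ne m}w_k^2\delta_k\le\gamma\delta_m$. By (1),

$$\nu_m(\mathbf p^\circ)\le(1+\epsilon)\delta_m,\qquad p_m^\circ\nu_m(\mathbf p^\circ)\le a.$$

Now let $\mathbf p$ be stable for the profiles $\tilde\pi_m$. Since $\nu_m(\mathbf p)\ge1/\kappa$, stability gives $p_m\nu_m(\mathbf p)\ge a$. Lemma 2 yields $\mathbf p\ge\mathbf p^\circ$, so $\nu_m(\mathbf p)\le(1+\epsilon)\delta_m$. A second use of stability gives $p_m\ge\pi_m(\delta_m)$. Proposition 1 completes the proof. ∎

Taking $\epsilon=\sqrt{\gamma\ln(e\kappa)}$ shows that, at bounded rates, (5) describes the whole region in the limit $\gamma\ln(e\kappa)\to0$. In this limit, any code can be replaced by a layered code that is at least as good for every $\Sigma\in\mathcal S$ and every $\mathbf c$, at a vanishing extra rate per device.

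**Remark 2.** If $\mathcal S=\{\Sigma\}$, Lemma 1(ii) reduces (5) to $D\ge v(\Sigma,\mathbf c,\mathbf p)$ with $p_m=(e^{2R_m}-1)/\delta_m$. Thus, in this regime, the known-correlation problem posed in [1] also has a closed-form answer. Exact matching conditions for known correlation appear in [6], [7].

## VI. The Price of Universality

### A. Matching the Optimized Berger–Tung Code

For known $\Sigma$ and link budgets $\mathbf r$, the design problem of [1] is

$$D_{\rm BT}(\Sigma,\mathbf c;\mathbf r)=\inf_{\mathbf p}\Big\{v(\Sigma,\mathbf c,\mathbf p):\ I(X_A;U_A\mid U_{A^c})\le\sum_{m\in A}r_m\ \text{ for all }A\subseteq[M]\Big\}.\tag{7}$$

Let $\Sigma_t=(1-t)\mathbf 1\mathbf 1^\top+tI$ denote the symmetric correlation matrix with correlation coefficient $1-t$.

**Theorem 2.** *Fix $\kappa>1$.*

*(i) For every $M$ and $\mathbf r$, the distortion $D_{\rm BT}(\Sigma,\mathbf c;\mathbf r)$ is achievable simultaneously for all $\mathbf c$ and all admissible $\Sigma$ with $\min_m\delta_m\ge1/\kappa$, at rates*

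$$R_m=r_m+\tfrac12(1-e^{-2r_m})\ln\kappa.\tag{8}$$

*(ii) Fix $r>0$. Suppose that, for each $M$, the rates $\mathbf R^{(M)}$ achieve $D_{\rm BT}(\Sigma_t,\mathbf 1/M;r\mathbf 1)$ simultaneously for all $t\in[1/\kappa,1]$. Then*

$$\liminf_{M\to\infty}\frac1M\sum_mR^{(M)}_m\ge r+\tfrac12(1-e^{-2r})\ln\kappa.$$

The converse uses the following special case of Proposition 2. Write $\sigma_t^2=1-t+t/M$.

**Lemma 3.** *If $(\mathbf R,D)\in\mathcal{RD}^\star(\mathcal S)$, there is a profile $\bar\pi$ with $MC(\bar\pi)\le\sum_mR_m$ such that*

$$M\bar\pi(t)\ge\frac1{D(\Sigma_t,\mathbf 1/M)}-\frac1{\sigma_t^2}\qquad\text{whenever }0<t\le1\text{ and }\Sigma_t\in\mathcal S.$$

*Proof.* Take the profiles of Proposition 2(b), and put $G=\sum_mJ_{\pi_m}$. By Lemma 1(iv), $G/M$ is the density of a profile $\bar\pi$, which has the required cost. For $\mathbf t=t\mathbf 1$, the Sherman–Morrison formula evaluates (4) as

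$$v=\sigma_t^2-\frac{\sigma_t^4G(t)}{1+(1-t)G(t)}.$$

Hence

$$\frac1v=\frac1{\sigma_t^2}+\frac{G(t)}{1-tG(t)/M}=\frac1{\sigma_t^2}+M\bar\pi(t).$$

The claim follows from $D\ge v$. ∎

*Proof of Theorem 2.* For (i), give device $m$ the profile $\pi_{a_m,\kappa}$ with $a_m=e^{2r_m}-1$. By (6), its cost is (8). Stability gives $p_m^\star\nu_m(\mathbf p^\star)\ge a_m$.

If $\mathbf p^\circ$ is feasible in (7), the constraint for $A=\{m\}$ reads $\frac12\ln(1+p_m^\circ\nu_m(\mathbf p^\circ))\le r_m$. Thus $p_m^\circ\nu_m(\mathbf p^\circ)\le a_m$. Lemma 2 gives $\mathbf p^\star\ge\mathbf p^\circ$ for every feasible $\mathbf p^\circ$, and Proposition 1 applies.

For (ii), let $0<a'<a=e^{2r}-1$. For $\Sigma_t$ with $t\in[1/\kappa,1]$, take $p_m=a'/t$. Then

$$I(X;U)=\tfrac12\ln\det\Big(I+\frac{a'}t\Sigma_t\Big)\le\frac M2\ln(1+a')+\frac12\ln(1+M\kappa),$$

which is at most $Mr$ for large $M$. By symmetry, the terms of

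$$I(X;U)=\sum_mI(X_m;U_m\mid U_1,\dots,U_{m-1})$$

are nonincreasing, and $I(X_A;U_A\mid U_{A^c})$ is the sum of the last $|A|$ of them. All constraints in (7) therefore hold. Estimating the mean by the average of the $U_m$ gives $D_{\rm BT}\le t/(a'M)$.

Apply Lemma 3, and let $M\to\infty$ and then $a'\uparrow a$. We obtain $\liminf_M\bar\pi(t)\ge a/t$ on $[1/\kappa,1)$. Monotonicity gives $\liminf_M\bar\pi(t)\ge a\kappa$ for $t<1/\kappa$. Fatou's lemma now yields $\liminf_MC(\bar\pi)\ge C(\pi_{a,\kappa})$, which is the claim. ∎

**Remark 3.** The code in part (i) does not require solving (7), and encoder $m$ uses only $r_m$ and $\kappa$. Removing devices can only increase the $\delta_m$. The same encoders therefore match (7) for whichever subset of devices responds, provided that the subset is chosen independently of the code's randomness.

### B. Mean Estimation with Unknown Spread

We now take $\mathbf c=\mathbf 1/M$ with $M\ge2$. Put $\bar X=\sum_mX_m/M$, and define the *spread* of an admissible matrix by

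$$\tau(\Sigma)=\frac M{M-1}\max_m\operatorname{Var}(X_m-\bar X).$$

Up to the factor $M/(M-1)$, this is the largest normalized squared distance from an update to the mean. Note that $\tau(\Sigma_t)=t$.

Let $D:[0,1]\to(0,1]$ be nondecreasing. Let $R_{\rm sum}(D)$ be the infimum of $\sum_mR_m$ over rates that achieve distortion $D(\tau(\Sigma))$ simultaneously for all admissible $\Sigma$ with $\tau(\Sigma)\le1$. This class contains singular and non-symmetric correlation structures, and Assumption 1 is not imposed.

**Theorem 3.** *For every $M\ge2$ and every such $D$,*

$$\Lambda-\ln M\ \le\ R_{\rm sum}(D)\ \le\ \Lambda+\frac12\ln\frac e{D(0)},\qquad\text{where}\quad\Lambda=\frac12\int_0^1\frac{dt}{D(t)+t/M}.$$

*The upper bound is achieved with equal rates.*

*Proof.* See Appendix C. ∎

Let $E:(0,1]\to(0,\infty)$ be nondecreasing. Call $E$ *attainable at rate $R$* if there are targets $D_M$ as above such that

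$$\limsup_{M\to\infty}\frac{R_{\rm sum}(D_M)}M\le R,\qquad\limsup_{M\to\infty}MD_M(t)\le E(t)\quad\text{for every }t\in(0,1].$$

**Corollary 1.** *The function $E$ is attainable at rate $R$ if and only if*

$$\int_0^1\frac{dt}{t+E(t)}\le2R.\tag{9}$$

*Proof.* Necessity follows from Theorem 3 and Fatou's lemma. For sufficiency, take $D_M(0)=e^{-\sqrt M}$ and $D_M(t)=\max\{E(t)/M,e^{-\sqrt M}\}$, for $M\ge E(1)$. ∎

Condition (9) has three direct consequences.

1. *Adaptation has a logarithmic threshold.* For $R>0$ and $0<\epsilon\le1$, the curve $E(t)=t\ln^{1+\epsilon}(e^2/t)/(2\epsilon R)$ is attainable. No constant multiple of $t\ln(e^2/t)$ is attainable at any finite rate, because the integral diverges.
2. *A minimax code gains nothing from correlation at first order.* The least attainable value of $E(1)$ is $1/(e^{2R}-1)$. If $E(1)$ has this value, then (9) and monotonicity force $E(t)=E(1)$ for every $t>0$.
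3. *Every curve with equality in (9) is Pareto optimal.* Lowering it on a set of positive measure requires either raising it elsewhere or increasing the rate.

## VII. Numerical Results

Table I evaluates (8) for $\kappa=100$, which covers the correlation coefficients from $0$ to $0.99$ simulated in [1]. The last row gives the cost of the constant profile $(e^{2r}-1)\kappa$. This is the rate of a quantizer that always delivers the finest precision of the layered code and uses no side information.

**Table I.** Rates per device, in bits per coordinate.

| Scheme | | | | |
|---|---|---|---|---|
| Berger–Tung, known correlation | 0.01 | 0.10 | 1.00 | 3.00 |
| Layered code, unknown correlation | 0.056 | 0.53 | 3.49 | 6.27 |
| Constant profile | 0.63 | 1.99 | 4.12 | 6.31 |

At low rates, not knowing the correlation multiplies the rate by about $1+\ln\kappa$, and much of the gain over the constant profile survives. At high rates, almost all of that gain is lost.

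For Theorem 3, take $M=1000$ and $D(0)=10^{-6}$. The two bounds then differ by less than $0.021$ bits per device and coordinate, whatever the rest of the curve $D$.

## VIII. Conclusion

We studied model aggregation with encoders that do not know the correlation among the updates. One monotone profile per device describes both an inner and an outer region, and the two meet under Assumption 1 as $\gamma\ln(e\kappa)\to0$. In the many-device limit, this approach gives the exact price of matching the optimized Berger–Tung code and an integral test for adaptive mean estimation. The converses concern an uplink without feedback within the round. If the PS can first broadcast an estimate of the covariance matrix, the relevant set $\mathcal S$ is the uncertainty that remains after that broadcast.

## Appendix A: Proof of Proposition 1

**Step 1: One layer.** We use a Poisson codebook, as in [21]. Fix $q,d,\eta>0$. Draw a homogeneous Poisson process on $\mathbb R^N$ with an expected $e^{\eta N}$ points in each ball of radius $\sqrt{qN}$. Give its points independent uniform labels in $[B]$, where

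$$B=\Big\lceil e^{2\eta N}\Big(1+\frac{d+\eta}q\Big)^{N/2}\Big\rceil.$$

To encode $\mathbf x$, choose a point $\mathbf u$ uniformly among those within distance $\sqrt{qN}$ of $\mathbf x$, and send its label. The ball is empty with probability $\exp(-e^{\eta N})$. In that case, count an error and, for the analysis, draw $\mathbf u$ uniformly from the ball. The noise $\mathbf u-\mathbf x$ is then exactly uniform on a centered ball.

Given side information $\mathbf z$, the decoder looks for a unique point with the received label within distance $\sqrt{(q+d+\eta)N}$ of $\mathbf z$. Suppose that $\mathbf z$ is independent of this layer's randomness and that $\|\mathbf x-\mathbf z\|^2\le dN$.

By isotropy, $(\mathbf u-\mathbf x)^\top(\mathbf x-\mathbf z)/N\to0$ in probability. Hence $\mathbf u$ lies in the decoding ball with probability tending to one. The labels are independent of the positions and of the choice of $\mathbf u$. The expected number of other points in the decoding ball with the same label is therefore at most $e^{-\eta N}$. Thus the error probability tends to zero, uniformly over such $\mathbf x$ and $\mathbf z$.

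**Step 2: The encoders.** Fix a device and omit its index. For a large integer $L$, put $s_j=1-(j-1)/L$ for $j\in[L+1]$. Set $P_0=0$ and $P_j=\pi(s_{j+1})$ for $j\in[L]$. The step profile $\pi'$ equal to $P_j$ on $(s_{j+1},s_j]$ satisfies

$$\pi'\ge\pi,\qquad C(\pi')\le C(\pi)+\frac{\pi(0)}{2L}.$$

Layer $j$ applies Step 1 to $\mathbf x$ with

$$q=\frac1{P_j-P_{j-1}},\qquad d=\frac{s_j}{1+s_jP_{j-1}}+2\eta.$$

All layers of all devices use independent randomness. If $P_j=P_{j-1}$, the layer is empty and costs nothing. As $N\to\infty$ and then $\eta\to0$, the total rate tends to

$$\sum_{j=1}^L\frac12\ln\frac{1+s_jP_j}{1+s_jP_{j-1}}=\sum_{j=1}^L\frac12\ln\frac{1+s_jP_j}{1+s_{j+1}P_j}=C(\pi').$$

When $P_j>0$, the first $j$ descriptions combine into

$$\bar{\mathbf u}_j=P_j^{-1}\sum_{i\le j}(P_i-P_{i-1})\mathbf u_i,$$

whose noise has limiting normalized energy $1/P_j$.

Each device also sends a sketch. For shared standard Gaussian vectors $\boldsymbol\xi_i$, $i\le\sqrt N$, it sends $\boldsymbol\xi_i^\top\mathbf x_m/\sqrt N$, clipped to $[-N,N]$ and rounded to a multiple of $1/N$. This takes $o(N)$ nats. The empirical second-moment matrix $\hat\Sigma$ of the sketches is independent of the layers and converges to $\Sigma$ in probability.

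**Step 3: The decoder.** A *state* records how many layers of each device have been decoded, and so determines a precision vector $\mathbf p$. Let $j$ be the next layer of device $m$. The PS decodes it if $\nu_m(\mathbf p)$, computed with $\hat\Sigma$, is at most $s_j+\eta$.

To do so, the PS forms the linear predictor $\tilde{\mathbf x}_m$ of $\mathbf x_m$ from the other devices' combined descriptions, using the Gaussian regression coefficients for $\hat\Sigma$. Its side information is

$$\mathbf z=\frac{\tilde{\mathbf x}_m+s_jP_{j-1}\bar{\mathbf u}_{j-1}}{1+s_jP_{j-1}},$$

with $\mathbf z=\tilde{\mathbf x}_m$ if $P_{j-1}=0$. When no layer qualifies, the PS forms the corresponding linear estimate of $\mathbf y$. It outputs the projection of this estimate onto the ball of radius $2\|\mathbf c\|_1\sqrt N$.

**Step 4: Analysis.** The noises of the layers are independent and isotropic. In each state, the normalized inner products among the updates and the true combined descriptions therefore converge in probability to the covariances of $(X,U)$.

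There are finitely many states, and the regression coefficients are continuous in $\hat\Sigma$. With probability tending to one, every qualifying layer in every state therefore satisfies

$$\frac{\|\mathbf x_m-\mathbf z\|^2}N=\frac{\nu_m(\mathbf p)+s_j^2P_{j-1}}{(1+s_jP_{j-1})^2}+o(1)\le d.$$

For a fixed state, the vector $\mathbf z$ built from the true descriptions is independent of the layer being decoded. Step 1 and a union bound over states and devices show that all decoding steps succeed with probability tending to one.

Consider the final state. If all layers of device $m$ are decoded, then $p_m=\sup\pi_m$. Otherwise its next layer $j$ fails the test. With probability tending to one, this implies $\nu_m(\mathbf p)>s_j$ for the true $\Sigma$, so that

$$\pi_m(\nu_m(\mathbf p))\le P_{j-1}=p_m.$$

The final state is thus stable, and $\mathbf p\ge\mathbf p^\star(\Sigma)$. The normalized squared error is at most $v(\Sigma,\mathbf c,\mathbf p^\star)+o(1)$ with probability tending to one. For large $N$, the final projection does not increase the error and keeps it bounded, so the bound also holds in expectation. Taking $L$ large and then $\eta$ small completes the proof. ∎

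## Appendix B: Proof of Proposition 2

**Step 1: The profile of an encoder.** First fix $\omega$ and one encoder $f:\mathbb R^N\to[B]$. Discard messages whose preimages have Lebesgue measure zero. For $t\in(0,1]$ and a standard Gaussian vector $\mathbf z$, define

$$\ell_t(w\mid\mathbf s)=\Pr\{f(\mathbf s+\sqrt t\,\mathbf z)=w\}.$$

Let $\mathbf s\sim\mathcal N(0,(1-t)I_N)$ be independent of $\mathbf z$, and let $W=f(\mathbf s+\sqrt t\,\mathbf z)$. Put

$$h(t)=H(W\mid\mathbf s),\qquad J(t)=\frac1N\,\mathbb E\|\nabla\ln\ell_t(W\mid\mathbf s)\|^2.$$

Differentiating the Gaussian kernel gives

$$\nabla\ln\ell_t(W\mid\mathbf s)=t^{-1/2}\,\mathbb E[\mathbf z\mid W,\mathbf s].\tag{10}$$

Since $\mathbf z$ is not a function of $(W,\mathbf s)$, we have $tJ(t)<1$.

The function $\ell=\ell_t(w\mid\mathbf s)$ is positive and solves $\partial_t\ell=\frac12\Delta\ell$. Direct differentiation gives

$$\Big(\partial_t-\frac\Delta2\Big)(-\ell\ln\ell)=\frac12\,\ell\,\|\nabla\ln\ell\|^2,\qquad
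\Big(\partial_t-\frac\Delta2\Big)\big(\ell\,\|\nabla\ln\ell\|^2\big)=-\ell\,\|\nabla^2\ln\ell\|_F^2.$$

The variance of $\mathbf s$ is $1-t$, so $\frac d{dt}\mathbb EF_t(\mathbf s)=\mathbb E(\partial_t-\frac12\Delta)F_t(\mathbf s)$. Summing over $w$, we obtain for $0<t<1$

$$h'(t)=\frac N2J(t),\qquad J'(t)=-\frac1N\,\mathbb E\|\nabla^2\ln\ell_t(W\mid\mathbf s)\|_F^2.\tag{11}$$

To justify differentiation under the expectation, note that each derivative of $\ell$, divided by $\ell$, is a conditional expectation of a polynomial in $\mathbf z$, as in (10). Jensen's and Hölder's inequalities then bound all the integrands uniformly in $\mathbf s$ when $t$ is bounded away from zero. The same bounds show that $J$ is continuous at $t=1$.

Since $0\le h\le\ln B$, the first identity in (11) gives

$$\frac12\int_0^1J(t)\,dt\le\frac{\ln B}N.$$

Next, $\sum_w\ell_t(w\mid\mathbf s)=1$ implies $\mathbb E\,\Delta\ln\ell_t(W\mid\mathbf s)=-NJ(t)$. The inequality $\|A\|_F^2\ge(\operatorname{tr}A)^2/N$ and Jensen's inequality turn the second identity in (11) into $J'\le-J^2$. Integration gives (2), so $J$ is the density of a profile.

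Finally, average over $\omega$. By Lemma 1(iv), the averaged function $J_m$ of encoder $m$ is the density of a profile $\pi_m$ with $C(\pi_m)\le(\ln B_m)/N$. This construction involves neither $\Sigma$ nor $\mathbf c$.

**Step 2: The distortion bound.** Put $\Gamma=\Sigma-\operatorname{diag}(\mathbf t)\succeq0$. Write

$$\mathbf x_m=\mathbf s_m+\sqrt{t_m}\,\mathbf z_m,$$

where the coordinates of $\mathbf s=(\mathbf s_1,\dots,\mathbf s_M)$ are i.i.d. $\mathcal N(0,\Gamma)$, and the $\mathbf z_m$ are independent standard Gaussian vectors. Because $\Sigma$ has unit diagonal, $\mathbf s_m\sim\mathcal N(0,(1-t_m)I_N)$, exactly as in Step 1.

Let $\boldsymbol\phi_m=\nabla\ln\ell_{m,t_m}(W_m\mid\mathbf s_m)$ be the score of encoder $m$. Given $(\mathbf s,\omega)$, these scores are independent and centered. Hence

$$\mathbb E\,\boldsymbol\phi_m^\top\mathbf s_k=0,\qquad\mathbb E\,\boldsymbol\phi_m^\top\boldsymbol\phi_k=NJ_m(t_m)\,1_{\{m=k\}}.\tag{12}$$

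Let $\mathcal W=(W_1,\dots,W_M,\omega)$. Gaussian integration by parts, which is valid also for singular $\Gamma$, states that

$$\mathbb E[\mathbf s_mg(\mathbf s)]=\sum_k\Gamma_{mk}\,\mathbb E[\nabla_{\mathbf s_k}g(\mathbf s)].$$

For fixed $\omega$, apply it to $g(\mathbf s)=\prod_k\ell_{k,t_k}(w_k\mid\mathbf s_k)$. This gives the first identity below. The second follows by adding $\mathbb E[\sqrt{t_m}\,\mathbf z_m\mid\mathcal W]=t_m\mathbb E[\boldsymbol\phi_m\mid\mathcal W]$, which is a consequence of (10) and conditional independence:

$$\mathbb E[\mathbf s_m\mid\mathcal W]=\sum_k\Gamma_{mk}\mathbb E[\boldsymbol\phi_k\mid\mathcal W],\qquad
\mathbb E[\mathbf x_m\mid\mathcal W]=\sum_k\Sigma_{mk}\mathbb E[\boldsymbol\phi_k\mid\mathcal W].\tag{13}$$

Let $A=\{m:J_m(t_m)>0\}$. The scores vanish outside $A$. If $A$ is empty, (13) gives $\mathbb E[\mathbf y\mid\mathcal W]=0$ and the bound is immediate. Otherwise, define

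$$\mathbf u_m=\mathbf s_m+\frac{\boldsymbol\phi_m}{J_m(t_m)}\quad(m\in A),\qquad\Omega=\Sigma_{A,A}+\operatorname{diag}\big(1/\pi_m(t_m)\big)_{m\in A}.$$

Since $1/J_m(t)=t+1/\pi_m(t)$, equations (12) and (13) give

$$\mathbb E\,\mathbf u_m^\top\mathbf u_k=N\Omega_{mk},\qquad\mathbb E[\mathbf u_m\mid\mathcal W]=\sum_{k\in A}\Omega_{mk}\mathbb E[\boldsymbol\phi_k\mid\mathcal W].$$

Set $\mathbf b=\Omega^{-1}(\Sigma\mathbf c)_A$. Then $\mathbb E[\mathbf y\mid\mathcal W]=\mathbb E[\sum_{m\in A}b_m\mathbf u_m\mid\mathcal W]$. By Jensen's inequality,

$$\mathbb E\|\mathbb E[\mathbf y\mid\mathcal W]\|^2\le N\,\mathbf b^\top\Omega\mathbf b.$$

Every decoder therefore has distortion at least

$$\mathbf c^\top\Sigma\mathbf c-(\Sigma\mathbf c)_A^\top\,\Omega^{-1}(\Sigma\mathbf c)_A,$$

which equals (4). This proves (a).

**Step 3: Passage to the limit.** Fix $\epsilon>0$ and a sequence of codes as in Definition 1. Project each output onto the ball of radius $2\|\mathbf c\|_1\sqrt N$. This preserves the guarantee, because $\mathbf y$ eventually lies in that ball.

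For Gaussian updates with correlation matrix $\Sigma\in\mathcal S$, the Gram matrix converges to $\Sigma$ almost surely. The normalized squared error is at most $2\|\mathbf y\|^2/N+8\|\mathbf c\|_1^2$, which is uniformly integrable. The limit superior of the Gaussian distortion is therefore at most $D(\Sigma,\mathbf c)+\epsilon$.

By Lemma 1(ii), the profiles from (a) satisfy $\pi_m(t)\le(e^{2(R_m+\epsilon)}-1)/t$ for large $N$. Helly's selection theorem gives a subsequence along which they converge at every $t\in(0,1]$. This subsequence does not depend on $\Sigma$, $\mathbf c$ or $\mathbf t$.

By Fatou's lemma, the limit profiles have costs at most $R_m+\epsilon$. By continuity of $v$, their value of (4) is at most $D(\Sigma,\mathbf c)+\epsilon$. A second selection along $\epsilon\to0$ proves (b). ∎

## Appendix C: Proof of Theorem 3

**Lower bound.** The class contains $\Sigma_t$ for every $t\in(0,1]$. The map $p\mapsto p/(1+tp)$ is increasing and 1-Lipschitz on $[0,\infty)$. Lemma 3 therefore gives

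$$MJ_{\bar\pi}(t)\ge\frac1{D(t)+t/M}-\frac1{\sigma_t^2}.$$

Since $\int_0^1\sigma_t^{-2}\,dt=\frac M{M-1}\ln M\le2\ln M$, integration yields $\sum_mR_m\ge\Lambda-\ln M$.

**Upper bound.** Let $\pi(t)=1/(MD(t))$ on $(0,1]$, so that $MC(\pi)=\Lambda$. Put $P=1/(MD(0))$ and fix $\epsilon>0$. For $0<p\le P$, define the nonincreasing functions

$$s(p)=\sup\Big\{t\in[0,1]:\frac1{MD(t)}\ge p\Big\},\qquad\tilde s(p)=\min\Big\{1,\frac{Ms(p)+(1+\epsilon)/p}{M-1}\Big\}.$$

Give every device the profile

$$\tilde\pi(u)=\sup\{p\in(0,P]:\tilde s(p)\ge u\}.$$

This profile is bounded. It is also positive, because $\tilde s(p)=1$ for small $p$.

We first bound the distortion. Let $\Sigma$ be admissible with $\tau(\Sigma)=t\le1$, and let $\mathbf p$ be stable. Let $\lambda=\min_kp_k>0$ be attained at $m$. Taking $w_k=1/(M-1)$ in (1) gives

$$\nu_m(\mathbf p)\le\min\Big\{1,\frac{Mt+1/\lambda}{M-1}\Big\}.$$

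Suppose that $\lambda<1/(MD(t))$, and put $\lambda'=\min\{(1+\epsilon)\lambda,\,1/(MD(t))\}$. Then $s(\lambda')\ge t$ and $(1+\epsilon)/\lambda'\ge1/\lambda$, so $\tilde s(\lambda')\ge\nu_m(\mathbf p)$. Stability now gives $p_m\ge\lambda'>\lambda$, a contradiction. Thus $p_k\ge1/(MD(t))$ for all $k$, and

$$v(\Sigma,\mathbf 1/M,\mathbf p)\le\frac1{M^2}\sum_k\frac1{p_k}\le D(t).$$

We next bound the cost. Let $u=(Ms(p)+(1+\epsilon)/p)/(M-1)$. Then $1+pu\ge M(1+ps(p))/(M-1)$, and hence

$$\frac u{1+pu}\le\frac{s(p)}{1+ps(p)}+\frac{1+\epsilon}{Mp}.$$

Since $\tilde s(p)\le u$ and $\tilde s(p)\le1$, it follows that

$$\frac{\tilde s(p)}{1+p\tilde s(p)}\le\frac{s(p)}{1+ps(p)}+(1+\epsilon)\min\Big\{1,\frac1{Mp}\Big\}.$$

Integrate over $(0,P]$ and use Lemma 1(iii). Because $MP=1/D(0)\ge1$, we obtain

$$MC(\tilde\pi)\le\Lambda+\frac{1+\epsilon}2\ln\frac e{D(0)}.$$

Proposition 1 and $\epsilon\to0$ complete the proof. ∎
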